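# Kalman Filter Based Control with Random Measurement Droppings Can Have Zero Robustness Margin: A Remedy by Sensitivity Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is proved that the LQG controller of a linear plant with randomly dropped measurements can have a mean square robustness margin exactly equal to zero. Consider an observable single-output plant with an unstable oscillatory mode. If packets are dropped with any positive probability, and the sampling intervals have an arbitrarily small known random jitter, the controller stabilizes only a Lebesgue null set of time invariant plants. For single-output plants with jitter and no undamped oscillatory mode, and under a channel condition that every robust controller requires, the margin is positive if and only if all unstable poles are real. Without jitter, an unstable oscillatory mode of a single-output plant still gives zero margin for a dense $G_\delta$ set of sampling periods. For second order plants, the critical dropping probability for robustness is found in terms of a Diophantine exponent.

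Sensitivity penalization removes the defect for any number of outputs. Assume the same channel condition and a sampled observability condition, which is automatic with jitter. Then every sufficiently small penalty weight $\lambda$ tolerates all time varying parametric errors of size $\sqrt\lambda$, and the worst case cost tends to the nominal optimum as $\lambda\to0$.

## I. Introduction

A feedback loop closed over a communication network has to work with an inexact model and with measurements that sometimes fail to arrive. Each difficulty has a mature theory. This paper concerns their interaction.

For an exact model, the optimal estimator is the Kalman filter with intermittent observations [1]. Combined with a state feedback gain, it gives the optimal LQG controller, whose cost is finite below a critical dropping probability [2]. This critical value was studied in [3] and characterized in [4], where it was also shown that randomizing the sampling instants raises it to the largest possible value. The stationary distribution of the error covariance was investigated in [5].

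For an inexact model, Zhou [6] proposed penalizing the sensitivity of the innovation to parametric errors, a method related to the regularized filter of [7]. He extended it to random droppings in [8] and proved convergence of its pseudo-covariance matrix (PCM) in [8], [9]. In [8], the robustness advantage over the Kalman filter rests on simulations. The relation of the PCM to the actual error, the choice of the penalty weight and the required channel quality are left open.

Behind these questions lies a more basic one: does the Kalman filter with random droppings need to be made robust, or is the benefit only quantitative? For an unstable plant this has to be asked in closed loop, since in open loop the model error multiplies a diverging state. With continuous or periodic measurements, Doyle's example [10] shows that LQG margins can be arbitrarily small; see [11] for a classical remedy and [12] for recent consequences. Nevertheless, each fixed stabilizing design has a positive margin, by continuity of eigenvalues. Robust designs that treat jitter as an unknown perturbation are given in [13]. Here the jitter is known to the controller.

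It is shown below that with random droppings the margin of a fixed, nominally optimal design can be zero. The cause is the set of pathological sampling periods, at which detectability is lost [14]. Suppose packets arrive within $\eta$ of such a pattern. The Kalman filter compensates with gains of order $1/\eta$, so a model error of size $\delta$ is amplified by about $\delta/\eta$ at each arrival. The pattern continues with probability of order $\eta$ per arrival. The resulting factor $\eta(\delta/\eta)^p$ in the $p$-th moment is unbounded as $\eta\to0$ whenever $p>1$.

Theorem 1 makes this argument rigorous in every dimension. Theorem 2 gives a converse, and Theorem 3 treats periodic sampling. Theorem 4 shows that the estimator of [8], with all entries of the output matrix penalized, has a positive margin whenever any controller has one, provided a sampled observability condition holds. It also gives a rule for the penalty weight and bounds the actual error in terms of the PCM. To our knowledge, neither the zero margin nor this separation between the two estimators has been established before.

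Several tools are borrowed. Bounding growth by a leading coefficient in a parameter follows an idea of Herman [15]. We also use inequalities of Pólya [16] and Nazarov [17], elementary total positivity [18], and the standard Lyapunov function given by the inverse error covariance [19].

Section II describes the loop. Section III gives preliminary results and then the main theorems. Section IV presents an example, and Section V concludes. Longer proofs are collected in the appendix.

The following notation is used. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_W^2=x^TWx$. The symbol $\mathrm{col}$ stacks blocks, $\iota_i$ is the $i$-th coordinate vector, and $|E|$ is the Lebesgue measure of a set $E$. Put
$$\langle f\rangle=\limsup_{T\to\infty}\frac1T\,\mathbf E\int_0^Tf(t)\,dt,\qquad \mathbf N_p(\xi)=(\mathbf E\|\xi\|^p)^{\min\{1,1/p\}} .$$
The functional $\mathbf N_p$ is subadditive, and it is multiplicative on independent scalar factors. The letter $c$ denotes a positive finite constant that may change from line to line. It never depends on time, on the realized arrivals, or on the small parameters $\lambda,\delta,\eta$.

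## II. The Closed Loop and Its State Estimator

The actual plant has $n$ states and $n_y$ outputs:
$$dx=(\tilde Ax+\tilde Bu)\,dt+dw,\qquad y_j=\tilde Cx(t_j)+v_j,\quad j\ge1. \tag{1}$$
Here $w$ is a Wiener process with intensity $Q>0$. The vectors $v_j$ and $x(0)$ are centered Gaussian with covariances $R>0$ and $P_0>0$. The numbers $t_1<t_2<\cdots$ are the sampling instants of the packets that are delivered, and $t_0=0$. Delivery is immediate. The gaps $\tau_j=t_j-t_{j-1}$ are i.i.d. and at least $\tau_{\min}>0$. The gaps, noises and initial state are mutually independent.

Two channels are of special interest.

* **Jittered channel.** The sampling intervals $h_k$ are i.i.d. on $[h_-,h_+]$, where $0<h_-<h_+$, with a density between two positive constants. Sample $k$ is delivered when $\gamma_k=1$. The sequence $\gamma_k$ is an independent binary Markov chain with $\gamma_0=1$ and positive transition probabilities, which includes Bernoulli droppings. Write $q=\Pr(\gamma_{k+1}=0\mid\gamma_k=0)$.
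* **Periodic channel.** All sampling intervals equal $h$, and samples are dropped independently with probability $q\in(0,1)$.

The designer knows a nominal model $(A,B,C)$. Throughout, $(A,C)$ is observable, the largest real part $\alpha$ of an eigenvalue of $A$ is nonnegative, and $L$ is a gain for which $A_L=A+BL$ is Hurwitz. The control is $u=L\hat x$. Starting from $\hat x(0)=0$ and $P(0)=P_0$, the estimator evolves between arrivals as
$$\dot{\hat x}=A_L\hat x,\qquad \dot P=AP+PA^T+Q. \tag{2}$$
A subscript $j$ denotes a value at $t_j$, and a minus sign denotes the left limit. The update at an arrival is
$$P_j^{-1}=(P_j^-)^{-1}+C^TR^{-1}C+\lambda I,\qquad \hat x_j=P_j(P_j^-)^{-1}\hat x_j^-+K_jy_j,\qquad K_j=P_jC^TR^{-1}. \tag{3}$$

For $\lambda=0$ this is the Kalman filter, whose covariance is denoted by $P^K$. If in addition $L$ is the LQ regulator gain, the controller is the LQG controller.

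For $\lambda>0$, the estimate $\hat x_j$ minimizes
$$\|x-\hat x_j^-\|^2_{(P_j^-)^{-1}}+\|y_j-Cx\|_{R^{-1}}^2+\lambda\|x\|^2 .$$
Parametrize the output matrix as $C+\varepsilon/\sqrt{n_y}$, with $\varepsilon$ an $n_y\times n$ matrix. Then $\|x\|^2$ is the sum of the squared sensitivities of the innovation to the entries of $\varepsilon$. Hence (2)–(3) is the estimator of [8] for the sampled plant with this parametrization and design parameter $\mu=1/(1+\lambda)$, and $P$ is its PCM.

A *parametric error of size $\delta$* is a choice of $\tilde A,\tilde B,\tilde C$ within distance $\delta$ of $A,B,C$. These matrices may be measurable functions of time and may be random. The loop is *mean square stable* if $\langle\|x\|^2+\|\hat x\|^2\rangle<\infty$. The *margin* $\delta^*(\lambda)$ is the supremum of those $\delta$ for which every error of size $\delta$ leaves the loop mean square stable, or zero if there are none. All the negative results below use only constant errors.

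The positive results need two conditions.

**(A1)** $\mathbf E\,e^{2\alpha'\tau_1}<\infty$ for some $\alpha'>\alpha$.

**(A2)** For some $N$, the matrix $\mathrm{col}\{Ce^{At_j}\}_{j=1}^N$ has full column rank almost surely.

Condition (A1) is necessary for *any* controller based on the received data to have a positive margin. Indeed, take $\tilde A=A+\delta I$. Before the first arrival the input is independent of $x(0)$, so
$$\mathbf E\|x(t)\|^2\ge c^{-1}e^{2(\alpha+\delta)t}\Pr(\tau_1>t).$$
Mean square stability then implies (A1) with $\alpha'=\alpha+\delta/2$. For the two channels above, (A1) reads $q\,\mathbf Ee^{2\alpha h_1}<1$.

Condition (A2) holds with $N=n$ when $\tau_1$ has no atoms, and in particular for the jittered channel. For $x\ne0$, the function $Ce^{At}x$ has isolated zeros, so each new arrival almost surely reduces a nontrivial common kernel.

## III. Robustness Analysis of the Closed Loop

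### A. Preliminary Results

Let $\Pi_s$ be the spectral projector of $A$ for its eigenvalues with negative real part. The first two parts of the next lemma hold for every sequence of gaps bounded below by $\tau_{\min}$.

**Lemma 1.** Let $0\le\lambda\le1$.

1. $c^{-1}I\le P(t)\le P^K(t)$ and $\|\Pi_sP(t)\Pi_s^T\|\le c$. For $j\ge1$, $CP_jC^T\le R$ and $\lambda P_j\le I$.
2. Put $\Phi_j=P_j(P_j^-)^{-1}e^{A\tau_j}$. There is $c_0>0$ such that, with $\rho(s)=(1+c_0/s)^{-1/2}$,
$$\|\Phi_{j+1}e\|_{P_{j+1}^{-1}}\le\rho(\|P_j\|)\,\|e\|_{P_j^{-1}}\quad\text{for all }e.$$
3. Under (A2), $\|P_j\|\le Z_j$ for $j\ge N$. Here $Z_j$ is a fixed, almost surely finite function of $\tau_{j-N+1},\dots,\tau_j$.
4. Under (A1) and (A2), the loop with $\lambda=0$ and no parametric error is mean square stable.

Two classical inequalities are needed.

**Lemma 2.**

1. (Pólya [16]) If $f$ is a monic polynomial of degree $d\ge1$, then $|\{s\in\mathbb R:|f(s)|\le\epsilon^d\}|\le4\epsilon$.
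2. (Turán–Nazarov [17]) Fix a homogeneous linear differential equation of order $d$ with constant coefficients. There is a constant $c$ such that
$$\sup_J|f|\le(c|J|/|E|)^d\sup_E|f|$$
for every solution $f$, every interval $J$ with $|J|\le1$, and every $E\subset J$ of positive measure.

The inequality in [17] is stated for distinct characteristic roots. Its constant does not depend on their separation, so repeated roots follow by taking limits.

For constant $\tilde A,\tilde B$, define
$$X(\tau)=\int_0^\tau e^{\tilde A(\tau-s)}\tilde BLe^{A_Ls}\,ds. \tag{4}$$
This is the response of the plant state to a jump of the estimate. For the nominal pair, $X(\tau)=e^{A_L\tau}-e^{A\tau}$. The next lemma shows that large gains cannot cancel for most output matrices, even if they cancel for the nominal one.

**Lemma 3.** Let $\lambda=0$ and $p>0$, and let $\tilde A,\tilde B$ be constant. Let $\mathcal E$ be a bounded set of constant matrices $\tilde C$ with positive measure. There is a constant $c_{\mathcal E}$, independent of the arrival times, with the following property. Fix the first $j$ arrivals and a time $t_{j+1}>t_j$ before which no further packet arrives. Then, for $1\le l<j$,
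$$\frac1{|\mathcal E|}\int_{\mathcal E}\mathbf E\|x(t_{j+1})\|^p\,d\tilde C\ \ge\ c_{\mathcal E}^{-j}\prod_{i=l}^j\|D_i\|^p,\qquad D_i=X(t_{i+1}-t_i)K_i. \tag{5}$$
The expectation here is over the noises and the initial state.

### B. Margin of the Kalman Filter

Call $\tau_*>0$ a *blind period* if
$$e^{A\tau_*}\phi=\chi\phi,\qquad C\phi=0,\qquad|\chi|>1$$
for some nonzero $\phi\in\mathbb C^n$. Positive integer multiples of a blind period are blind. If $n_y=1$ and $A$ has eigenvalues $\sigma\pm i\omega$ with $\sigma,\omega>0$, then $\pi/\omega$ is blind. Indeed, $e^{A\pi/\omega}$ acts as the scalar $-e^{\sigma\pi/\omega}$ on a plane, and this plane meets $\ker C$.

**Theorem 1.** Let $\lambda=0$, and let $\tau_*$ be a blind period. Assume that the law of $\tau_1$ dominates a positive multiple of Lebesgue measure on a neighborhood of $\tau_*$. Then, for Lebesgue almost every constant triple $(\tilde A,\tilde B,\tilde C)$,
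$$\limsup_{T\to\infty}\frac1T\log\mathbf E\int_0^T\|x(t)\|^p\,dt=\infty\qquad\text{for every }p>1. \tag{6}$$
In particular, $\delta^*(0)=0$.

More precisely, (6) holds for almost every $\tilde C$ whenever $X(\tau_*)$ is injective on $\ker\Pi_s$. This is the case for almost every $(\tilde A,\tilde B)$. It is also the case for the nominal pair if $\tau_*$ exceeds a constant determined by $A$ and $A_L$.

For the jittered channel, the density of $\tau_1$ is locally bounded below on $\bigcup_k(kh_-,kh_+)$, and this set contains a half-line. Theorem 1 therefore applies to every plant with a blind period, however small the jitter and the dropping probability are. Under (A1), the same loop is nominally stable by Lemma 1.

In the opposite direction, the gain can sometimes be bounded using only the latest gap.

**Lemma 4.** Let $\lambda=0$ and $n_y=1$. The following bounds hold for all sequences of gaps bounded below by $\tau_{\min}$.

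1. If every eigenvalue of $A$ with nonnegative real part is real, then $\|K_j\|\le c$.
2. If $n=2$ and the eigenvalues are $\sigma\pm i\omega$ with $\sigma,\omega>0$, then $\|K_j\|\le c/|\sin\omega\tau_j|$.

**Theorem 2.** Let $\lambda=0$ and $0<p\le2$, and assume (A1) and (A2). Suppose that $\|K_j\|\le\kappa(\tau_j)$ for a deterministic function $\kappa\ge1$ with $\mathbf E[\kappa(\tau_1)^pe^{p\alpha'\tau_1}]<\infty$ for some $\alpha'>\alpha$. Then there is $\delta>0$ such that $\langle\|x\|^p+\|\hat x\|^p\rangle<\infty$ for every parametric error of size $\delta$.

**Corollary 1.** Let $n_y=1$ and $\lambda=0$, and consider a jittered channel satisfying (A1).

1. Assume that $A$ has no nonzero purely imaginary eigenvalue. Then $\delta^*(0)>0$ if and only if all eigenvalues with positive real part are real.
2. For the second order plant of Lemma 4 and each $p\in(0,1)$, all sufficiently small parametric errors leave $\langle\|x\|^p\rangle$ finite. Hence the threshold $1$ in (6) cannot be lowered in general.

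**Proof.** Necessity in part 1 follows from Theorem 1. Sufficiency follows from Lemma 4 and Theorem 2 with $p=2$.

For part 2, write $\tau_1$ as the last sampling interval plus an independent remainder. That interval is bounded and has a bounded density, so $\sup_s\mathbf E|\sin\omega(s+h_1)|^{-p}<\infty$ for $p<1$. Together with (A1), this verifies the hypothesis of Theorem 2. ◇

Without jitter, the answer depends on how well multiples of the sampling period approximate blind periods.

**Theorem 3.** Let $\lambda=0$ and consider the periodic channel.

1. If the plant has a blind period, there is a dense $G_\delta$ set of $h>0$ for which $\delta^*(0)=0$ at every $q\in(0,1)$.
2. Let $n=2$ and $n_y=1$, with eigenvalues $\sigma\pm i\omega$, $\sigma,\omega>0$. Assume that $\omega h/\pi$ is irrational, and put
$$\ell=\limsup_{k\to\infty}\frac1k\log\frac1{|\sin k\omega h|}\in[0,\infty].$$
Then $\delta^*(0)>0$ if $q<e^{-2\sigma h-2\ell}$, and $\delta^*(0)=0$ if $q>e^{-2\sigma h-2\ell}$.

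In part 2, the nominal loop is stable for all $q<e^{-2\sigma h}$, regardless of $\ell$. By the Borel–Cantelli lemma, $\ell=0$ for almost every $h$. For these plants, the loss of robustness under exactly periodic sampling is therefore topologically generic but occurs on a null set of periods.

### C. Margin of the Sensitivity Penalized Estimator

**Theorem 4.** Assume (A1) and (A2), with $n$ and $n_y$ arbitrary. There are $\lambda_0,\theta,c>0$ such that the following statements hold for $0<\lambda\le\lambda_0$ and every parametric error of size $\sqrt\lambda$.

1. The loop is mean square stable. Thus $\delta^*(\lambda)\ge\sqrt\lambda$.
2. The actual estimation error satisfies
$$\langle\|x-\hat x\|^2\rangle\le\langle\operatorname{tr}P\rangle+c\lambda^\theta\le\langle\operatorname{tr}P^K\rangle+c\lambda^\theta .$$
3. Suppose $L$ is the LQ regulator gain for weights $W_x,W_u>0$, and let $J^K$ be the average cost of the nominal LQG loop. Then
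$$\langle\|x\|_{W_x}^2+\|u\|_{W_u}^2\rangle\le J^K+c\lambda^\theta .$$

For a small uncertainty level $\delta$, one may therefore choose $\lambda=\delta^2$, that is, $\mu=1/(1+\delta^2)$. Since (A1) is necessary for every controller, this choice places no extra demand on a channel satisfying (A2).

When Theorem 1 also applies, the worst case cost of the LQG controller is infinite for every $\delta>0$. The worst case cost of the penalized controller is at most $J^K+c\delta^{2\theta}$.

## IV. An Example

With two outputs, the margin can vanish with real poles and without jitter. Take the periodic channel with $h=1$, and let
$$A=\mathrm{diag}\{\log4,\log3,\log2\},\quad C=\begin{bmatrix}1&1&0\\0&0&1\end{bmatrix},\quad P_0=Q=\begin{bmatrix}1&0&0\\0&2&1\\0&1&2\end{bmatrix}.$$
Let $B$ and $R$ be identity matrices, and let $L$ be any stabilizing gain. Condition (A2) holds with $N=2$, and (A1) means $q<1/16$. Let the only error be a cross-coupling $\tilde C=C+\delta\iota_2\iota_1^T$ with $\delta\neq0$, and use the Kalman filter.

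Suppose the first packet arrives at time $k$. The entries $p_{11},p_{22},p_{23},p_{33}$ of $P_1^-$ have exact orders $16^k,9^k,6^k,4^k$, while $p_{12}=p_{13}=0$. The $(2,2)$ entry of $K_1$ is
$$\frac{p_{23}(p_{11}+1)}{(p_{11}+p_{22}+1)(p_{33}+1)-p_{23}^2}\ \ge\ c^{-1}(3/2)^k .$$
The first estimate is
$$\hat x_1=K_1\big(Cx(k)+v_1\big)+\delta K_1\iota_2\,\iota_1^Tx(k).$$
The first term is the nominal conditional mean, so its root mean square is at most $c4^k$. The root mean square of the second term is at least $|\delta|6^k/c$. Hence, for large $k$,
$$\mathbf E\int_k^{k+1}\|\hat x\|^2dt\ge c^{-1}\delta^2(36q)^k .$$

For $1/36<q<1/16$, the nominal loop is therefore mean square stable, but every nonzero cross-coupling destabilizes it. By Theorem 4, a small penalty gives a positive margin at each $q<1/16$.

## V. Concluding Remarks

Under random measurement droppings, nominal mean square stability of a Kalman filter based loop does not imply any robustness. For single-output plants with an unstable oscillatory mode and jittered sampling, the margin is zero at every positive dropping probability. Under (A1) and (A2), sensitivity penalization restores a positive margin at a cost that vanishes with the uncertainty.

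The instability proved here concerns moments, and hence the LQG cost. It is caused by rare arrival patterns, and no divergence of typical sample paths is claimed. Three questions remain open: a classification for several outputs, the case of undamped oscillatory modes, and the optimality of the order $\sqrt\lambda$ in Theorem 4.

## Appendix: Proofs of the Technical Results

**Proof of Lemma 1, parts 1–3.** Prediction and update are monotone in $P$, and the update decreases with $\lambda$. So $P\le P^K$. In turn, $P^K$ is bounded by the open loop state covariance, whose stable block is bounded.

Once time $\tau_{\min}$ has elapsed since $t_j$, and until the next update, $P(t)\ge\int_0^{\tau_{\min}}e^{As}Qe^{A^Ts}ds$. Thus $(P_j^-)^{-1}$ and $P_j^{-1}$ are bounded. At the remaining times, use $P(t_j+s)\ge e^{As}P_je^{A^Ts}$. The last two claims of part 1 follow from $P_j^{-1}\ge C^TR^{-1}C$ and $P_j^{-1}\ge\lambda I$.

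Next,
$$P_{j+1}^-=e^{A\tau_{j+1}}(P_j+\hat Q_{j+1})e^{A^T\tau_{j+1}},\qquad \hat Q_{j+1}=\int_0^{\tau_{j+1}}e^{-As}Qe^{-A^Ts}ds\ge c_0I. \tag{a.1}$$
Part 2 follows from $P_j+\hat Q_{j+1}\ge(1+c_0/\|P_j\|)P_j$ and $P_{j+1}\le P_{j+1}^-$.

For part 3, consider the nominal plant with zero input. Its last $N$ measurements equal $\mathrm{col}\{Ce^{A(t_i-t_j)}\}x(t_j)$ plus a noise whose covariance depends only on the gaps between them. By (A2), this matrix almost surely has a left inverse. The resulting least squares estimate has an error covariance that depends only on those gaps and dominates $P_j^K$. Let $Z_j$ be its norm. Part 4 is proved after Lemma A2. ◇

**Proof of Lemma 3.** Regard the $y_i$ as external inputs to the controller. Then $x(t_k)=\sum_{i<k}H_{ki}y_i$ plus terms in $x(0)$ and $w$. The matrices $H_{ki}$ do not depend on $\tilde C$, and $H_{i+1,i}=D_i$.

Substitute $y_i=\tilde Cx(t_i)+v_i$ repeatedly. The coefficient $\mathcal H(\tilde C)$ of $v_l$ in $x(t_{j+1})$ is a polynomial in $\tilde C$ of degree at most $j-l$. Its part of that degree is
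$$D_j\tilde CD_{j-1}\cdots\tilde CD_l .$$
The vector $x(t_{j+1})$ is centered Gaussian with covariance at least $\mathcal HR\mathcal H^T$. Hence $\mathbf E\|x(t_{j+1})\|^p\ge c^{-1}\|\mathcal H\|^p$.

We may assume that every $D_i$ is nonzero. For independent uniform unit vectors $a\in\mathbb R^n$ and $b\in\mathbb R^{n_y}$, the mean of $\log|a^TDb|$ is at least $\log\|D\|-c$. To see this, average over $a$ and then bound $\|Db\|$ below using the top singular vector. So there are unit vectors $a,b$ with
$$\prod_{i=l}^j|a^TD_ib|\ge c^{-j}\prod_{i=l}^j\|D_i\|.$$

On each line $\tilde C=C_0+s\,ba^T$, the function $a^T\mathcal Hb$ is a polynomial in $s$ of degree $j-l$ with leading coefficient $\prod_i a^TD_ib$. Consider the subset of $\mathcal E$ on which
$$|a^T\mathcal Hb|\le\epsilon^{j-l}\prod_i|a^TD_ib|.$$
By Pólya's inequality and Fubini's theorem, its measure is at most $\epsilon$ times a constant depending only on the dimensions and the diameter of $\mathcal E$. Fix $\epsilon\le1$ so that this measure is at most $|\mathcal E|/2$. Integrating over the complement proves (5). ◇

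The central estimate for Theorem 1 is the following. Let $I_i=[i\tau_*,\,i\tau_*+\eta]$, and let $\mathbf U$ denote the average over independent times $t_i$ uniformly distributed on $I_i$.

**Lemma A1.** In the setting of Theorem 1, assume that $X(\tau_*)$ is injective on $\ker\Pi_s$. For every small $\eta$ there is $l=l(\eta)$ such that, for all $j>l$,
$$\sum_{i=l}^j\mathbf U\log\|D_i\|\ge(j-l)\log(1/\eta)-cj .$$

**Proof.** Fix $i$ and all the times other than $t_i$. In Steps 1–4, $P(t)$ denotes the solution of (2) started from $P_{i-1}$, with no further update. Put
$$\psi(t)=\operatorname{tr}CP(t)C^T,\qquad g(t)=X(t_{i+1}-t)P(t)C^T .$$
Let $u_0\le1$ be a small constant independent of $\eta$.

*Step 1: the output variance rises steeply outside $I_i$.* By observability, $Ce^{Au}\phi$ vanishes at $u=0$ to a finite order $k\ge1$. Thus $c^{-1}u^k\le\|Ce^{Au}\phi\|\le cu^k$ on $[0,u_0]$.

Let $a(t)=e^{At}\phi$. Along the filter, $V(t)=a(t)^*P(t)^{-1}a(t)$ does not increase between arrivals. At $t_m$ it increases by $a(t_m)^*C^TR^{-1}Ca(t_m)\le c|\chi|^{2m}\eta^{2k}$. After $t_{i-1}$, therefore,
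$$V(t)\le c\,(1+|\chi|^{2i}\eta^{2k}).$$
Choose $l$ with $|\chi|^l\eta^k\ge1$. The Cauchy–Schwarz inequality gives $aa^*\le VP$, so $\psi\ge\|Ca\|^2/V$. For $i\ge l$,
$$\psi(i\tau_*+u)\ge c^{-1}(u/\eta)^{2k}\ge c^{-1}(u/\eta)^2,\qquad\eta\le u\le u_0. \tag{a.2}$$

*Step 2: $g$ controls $\psi$ and its derivative.* By injectivity and continuity, $\|x\|\le c(\|X(\tau)x\|+\|\Pi_sx\|)$ for all $x$ when $|\tau-\tau_*|\le u_0$. Lemma 1 gives
$$\|\Pi_sPC^T\|\le c\psi^{1/2}\le c\|PC^T\|^{1/2}.$$
Hence $\|PC^T\|\le c\|g\|+c\|PC^T\|^{1/2}$, which implies $\|PC^T\|\le c(1+\|g\|)$. Since $\dot\psi=2\operatorname{tr}CAPC^T+\operatorname{tr}CQC^T$,
$$\psi+|\dot\psi|\le c(1+\|g\|)\quad\text{on }[i\tau_*,\,i\tau_*+u_0]. \tag{a.3}$$

*Step 3: $g$ is large near $I_i$.* Put $\psi_*=1+\min_{I_i}\psi$. If $\psi_*\ge1/\eta$, take $J=I_i$.

Otherwise take $J=[i\tau_*,\,i\tau_*+c_1\eta\sqrt{\psi_*}]$, with a large constant $c_1\ge1$. Then $|J|\le c_1\sqrt\eta\le u_0$, and (a.2) gives $\psi\ge2\psi_*$ at the right endpoint. By the mean value theorem, $\sup_J|\dot\psi|\ge1/(c_1\eta)$.

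In both cases, (a.3) gives, for small $\eta$,
$$\sup_J\|g\|\ge\frac1{c\eta},\qquad I_i\subset J,\qquad|J|\le c_1\eta\sqrt{\psi_*}.$$

*Step 4: $g$ is large on most of $I_i$.* The entries of $g$ solve one constant coefficient differential equation, of some order $d$, determined by $A$, $A_L$ and $\tilde A$. Take the entry $f$ with the largest supremum on $J$. By Lemma 2,
$$\big|\{t\in I_i:|f(t)|\le e^{-y}\sup\nolimits_J|f|\}\big|\le\min\{\eta,\ c|J|e^{-y/d}\}.$$
Integrating over $y\ge0$ gives
$$\frac1\eta\int_{I_i}\log\|g\|\,dt\ge\log(1/\eta)-c-c\log\psi_* .$$
Now $D_i=g(t_i)(CP(t_i)C^T+R)^{-1}$ and $\psi_*\le1+\psi(t_i)$. Write $\psi_i=\operatorname{tr}CP_i^-C^T$ and average over the other times. This gives
$$\mathbf U\log\|D_i\|\ge\log(1/\eta)-c-c\,\mathbf U\log(1+\psi_i). \tag{a.4}$$

*Step 5: the innovation variances are moderate on average.* From (3),
$$\det P_i=\frac{\det P_i^-}{\det(I+R^{-1}CP_i^-C^T)}\le\frac{c\det P_i^-}{1+\psi_i}.$$
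The gaps are at most $2\tau_*$, and $P_{i-1}\ge c^{-1}I$. Hence (a.1) gives $\det P_i^-\le c\det P_{i-1}$. Since $\det P_j\ge1/c$, multiplying these inequalities yields
$$\sum_{i=1}^j\log(1+\psi_i)\le cj .$$
Summing (a.4) over $l\le i\le j$ finishes the proof. ◇

**Proof of Theorem 1.** Fix $p>1$ and a pair $(\tilde A,\tilde B)$ with the injectivity property. Suppose the limit superior in (6) is finite for a set of $\tilde C$ of positive measure. Then there are a bounded subset $\mathcal E$ of positive measure and a number $M$ such that
$$S_j(\tilde C):=\mathbf E\int_0^{(j+2)\tau_*}\|x\|^p\,dt\le M^j\qquad\text{for all }j\ge1,\ \tilde C\in\mathcal E .$$

For small $\eta$, the law of $(t_1,\dots,t_j)$ dominates $c^{-j}$ times Lebesgue measure on $I_1\times\cdots\times I_j$. The next gap exceeds $\tau_*+\eta$ with probability at least $1/c$. Restrict the time integral to $I_{j+1}$, and call its variable $t_{j+1}$. Lemma 3, Jensen's inequality and Lemma A1 give
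$$M^j\ge\frac1{|\mathcal E|}\int_{\mathcal E}S_j\,d\tilde C\ge(c\,c_{\mathcal E})^{-j}\eta^{j+1}\,\mathbf U\prod_{i=l}^j\|D_i\|^p\ge(c\,c_{\mathcal E})^{-j}\eta^{\,j+1-p(j-l)} .$$
Letting $j\to\infty$ yields $M\ge\eta^{1-p}/(c\,c_{\mathcal E})$, which is false for small $\eta$.

So (6) holds for almost every $\tilde C$ at this $p$. Apply this to $p=1+1/k$ for every integer $k\ge1$. Hölder's inequality then gives (6) for all $p>1$ simultaneously.

It remains to check injectivity. Let the columns of $U$ form a basis of $\ker\Pi_s$. The function $\det(U^TX(\tau_*)^TX(\tau_*)U)$ is real analytic in $(\tilde A,\tilde B)$. At $(-A_L^T,L^T)$,
$$X(\tau_*)=e^{-A_L^T\tau_*}\int_0^{\tau_*}e^{A_L^Ts}L^TLe^{A_Ls}ds .$$
A vector $x$ in the kernel of this matrix satisfies $Le^{A_Ls}x\equiv0$. Then $e^{As}x=e^{A_Ls}x\to0$, so $\Pi_sx=x$. The analytic function is therefore not identically zero, and its zero set is null. Fubini's theorem gives the assertion about triples.

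For the nominal pair, $X(\tau)=e^{A_L\tau}-e^{A\tau}$. The first term decays exponentially, while $e^{-A\tau}$ grows at most polynomially on $\ker\Pi_s$. Hence $X(\tau)$ is injective there for large $\tau$. ◇

**Proof of Lemma 4.** Since $K_j=P_j^-C^T/(CP_j^-C^T+R)$,
$$\|K_j\|^2\le\frac{\|P_j^-\|}{CP_j^-C^T+R}. \tag{a.5}$$
A fixed change of coordinates affects only the constants.

*Part 1.* Write $A=\mathrm{diag}\{A_u,A_s\}$ and $C=[C_u\ C_s]$. Here $A_s$ is Hurwitz, and $A_u$ has real eigenvalues $a_1,\dots,a_k$. By observability, the rows $C_u\prod_{m<i}(A_u-a_mI)$, $1\le i\le k$, form a basis. In the corresponding coordinates, $C_u=\iota_1^T$, and $A_u$ is upper bidiagonal with ones above the diagonal.

Let $\Sigma(t)$ be the Kalman covariance of the reduced model $(A_u,\iota_1^T)$ with the same arrivals, noise intensity $\iota_k\iota_k^T$, unit measurement variance and $\Sigma(0)=I$. We first show that
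$$c^{-1}\Sigma_j^-\le(P_j^-)_{uu}\le c\,\Sigma_j^-. \tag{a.6}$$

Take zero input. In both models, the target $x_u(t_j)$ and the data are the same linear functions of a noise vector. This vector consists of $x_u(0)$, the process noise accumulated over each gap, and the effective measurement noises. In the full model the last of these are $C_sx_s(t_i)+v_i$. The optimal error covariance is monotone and homogeneous in the covariance of the noise vector, so it suffices to compare these covariances.

Replacing $P_0,Q,R$ by identity matrices changes that covariance by bounded factors and makes $x_s$ independent of $x_u$. The covariance matrix of the effective measurement noises then lies between $I$ and $cI$, because its entries decay exponentially and the arrivals are separated. The controllability Gramians of $(A_u,I)$ and $(A_u,\iota_k)$ are uniformly comparable on intervals with length in $[\tau_{\min},2\tau_{\min}]$. By subdivision, they are comparable on all longer intervals. This proves (a.6).

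Next, $\Sigma(t)$ is totally nonnegative, meaning that all its minors are nonnegative. This property is preserved by products, transposes and limits. It is also preserved by adding a positive number to the first or last diagonal entry, as an expansion of the minors shows. Nonnegative bidiagonal matrices have the property, and so does $e^{A_us}=\lim_m(I+A_us/m)^m$.

Prediction is a limit of iterations of the map
$$\Sigma\mapsto e^{A_u\epsilon}\Sigma e^{A_u^T\epsilon}+\epsilon\,\iota_k\iota_k^T,$$
so it preserves total nonnegativity. The update is the Schur complement of the first entry of
$$\begin{bmatrix}1+\Sigma_{11}&\iota_1^T\Sigma\\ \Sigma\iota_1&\Sigma\end{bmatrix}.$$
This matrix is obtained from $\Sigma$ by repeating the first row and column and adding $1$ to the corner, so it is totally nonnegative. Each minor of the Schur complement is one of its minors divided by $1+\Sigma_{11}$. Thus the update also preserves the property.

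In particular, $\Sigma'=\Sigma(t_j-\tau_{\min})$ has nonnegative entries. The matrix $\Sigma_j^-$ equals $e^{A_u\tau_{\min}}\Sigma'e^{A_u^T\tau_{\min}}$ plus a fixed positive definite matrix. The first row of $e^{A_u\tau_{\min}}$ is strictly positive. Hence
$$(\Sigma_j^-)_{11}\ge c^{-1}\Big(1+\sum_{i,m}\Sigma'_{im}\Big)\ge c^{-1}\|\Sigma_j^-\| .$$
The stable block of $P_j^-$ is bounded. With (a.6), this gives
$$\|P_j^-\|\le c\big(1+C_u(P_j^-)_{uu}C_u^T\big)\le c\big(1+CP_j^-C^T\big).$$
Now apply (a.5).

*Part 2.* Choose coordinates in which
$$A=\begin{bmatrix}\sigma&\omega\\-\omega&\sigma\end{bmatrix},\qquad C=[1\ \ 0]. \tag{a.7}$$
Let $Y=P_{j-1}+\hat Q_j$, as in (a.1). Then $Y\ge c_0I$. Also $Y_{11}\le c$, by Lemma 1 and $\sigma>0$. Therefore
$$Y\ge\frac{\det Y}{Y_{11}}\,\iota_2\iota_2^T\ge c^{-1}\|Y\|\,\iota_2\iota_2^T .$$
Since $e^{A\tau}$ is a rotation multiplied by $e^{\sigma\tau}$, it follows that $CP_j^-C^T\ge c^{-1}\|P_j^-\|\sin^2\omega\tau_j$. Apply (a.5) again. ◇

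**Estimates common to Theorems 2 and 4.** Assume (A1), (A2) and $0\le\lambda\le1$. Fix $\alpha<\beta_0<\beta<\alpha'$ and $\bar p>2$ with $\bar p\beta<2\alpha'$. For Theorem 2, use the smaller of the two values of $\alpha'$.

Put $G_j=ce^{\beta\tau_j}\ge1$, where the constant is enlarged finitely many times below. Let $\mathcal F_j$ be generated by $x(0)$, all the noises, and $\tau_1,\dots,\tau_j$. Later gaps are independent of $\mathcal F_j$. Choose $H>0$ and $r<1$ such that $\|e^{A_L\tau}x\|_H\le r\|x\|_H$ for $\tau\ge\tau_{\min}$.

Let $e=x-\hat x$ and $z=\mathrm{col}\{x,e\}$. Between arrivals,
$$dz=\big(\mathcal Az+\mathrm{col}\{f,f\}\big)dt+\mathrm{col}\{dw,dw\},\qquad e^{\mathcal As}=\begin{bmatrix}e^{A_Ls}&e^{As}-e^{A_Ls}\\0&e^{As}\end{bmatrix},$$
where $f=(\tilde A-A)x+(\tilde B-B)u$ satisfies $\|f\|\le c\delta\|z\|$. At an arrival,
$$e_j=P_j(P_j^-)^{-1}e_j^--K_jv_j+\big[\lambda P_j-K_j(\tilde C-C)\big]x_j .$$
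Define $z^0=\mathrm{col}\{x^0,e^0\}$ by the same equations and initial value, with $f$ and the bracketed term omitted. It does not depend on the parametric error. Put $z^1=z-z^0$.

**Lemma A2.** Given the arrivals, $e^0(t)$ is centered Gaussian with covariance at most $P(t)$, and equality holds if $\lambda=0$. Moreover, $\sup_j\mathbf N_{\bar p}(\|P_j\|^{1/2})\le c$. Finally, there are $\mathcal F_j$-measurable variables $m_j$ such that
$$\sup_j\mathbf N_{\bar p}(m_j)\le c,\qquad\|z^0(t_j+s)\|\le e^{\beta_0s}m_j\quad(0\le s<\tau_{j+1}).$$

**Proof.** The first claim follows by induction from $P_j[(P_j^-)^{-1}+C^TR^{-1}C]P_j\le P_j$.

By (2) and Lemma 1, $\|P_{j+1}\|^{1/2}\le G_{j+1}\|P_j\|^{1/2}$. For any number $Z_*>0$, it follows that
$$\|P_{j+N}\|^{1/2}\le Z_*^{1/2}+\Big(\mathbf 1\{Z_{j+N}>Z_*\}\prod_{i=j+1}^{j+N}G_i\Big)\|P_j\|^{1/2}.$$
The factor in parentheses is independent of $\mathcal F_j$. By dominated convergence, its $\mathbf N_{\bar p}$ is at most $1/2$ for large $Z_*$. This proves the second claim, and hence $\sup_j\mathbf N_{\bar p}(e_j^0)\le c$.

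Let $\nu_j=\sup_{s\ge0}\|w(t_j+s)-w(t_j)\|/(1+s)$. It is $\mathcal F_j$-measurable and has all moments, independently of $j$. Integration by parts bounds the noise response at time $t_j+s$ by $ce^{\beta_0s}\nu_j$. Thus
$$\|x^0_{j+1}\|_H\le r\|x_j^0\|_H+G_{j+1}(\|e_j^0\|+\nu_j),$$
so $\sup_j\mathbf N_{\bar p}(x_j^0)\le c$. Take $m_j=c(\|z_j^0\|+\nu_j)$. ◇

For any nonnegative process $F$,
$$\langle F\rangle\le\tau_{\min}^{-1}\sup_j\mathbf E\int_{t_j}^{t_{j+1}}F\,dt. \tag{a.8}$$
Hence $\langle\|z^0\|^2\rangle\le c$. For $\lambda=0$, this proves part 4 of Lemma 1.

Since $\|e^{\mathcal As}\|\le ce^{\beta_0s}$, Gronwall's inequality gives $\|z(t_j+s)\|\le ce^{(\beta_0+c\delta)s}(\|z_j^1\|+m_j)$. For sufficiently small $\delta$ and $0\le s<\tau_{j+1}$, therefore,
$$\|z(t_j+s)\|\le ce^{\beta s}(\|z_j^1\|+m_j),\qquad\|z^1(t_j+s)-e^{\mathcal As}z_j^1\|\le c\delta e^{\beta s}(\|z_j^1\|+m_j). \tag{a.9}$$
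Also, $z^1_0=0$, the component $x^1$ is continuous, and
$$e_j^1=P_j(P_j^-)^{-1}e_j^{1-}+\big[\lambda P_j-K_j(\tilde C-C)\big]x_j. \tag{a.10}$$
These relations hold pathwise. In what follows, independence is applied only to majorants that do not depend on the parametric error.

**Proof of Theorem 2.** For $\lambda=0$, $P_j(P_j^-)^{-1}=I-K_jC$. Put $\tilde G_j=c\kappa(\tau_j)G_j$, so that $\mathbf N_p(\tilde G_j)<\infty$. By (a.9) and (a.10),
$$\|z_{j+1}^1-\Psi_{j+1}z_j^1\|\le\delta\tilde G_{j+1}(\|z_j^1\|+m_j),\qquad\Psi_j=\mathrm{diag}\{I,\,I-K_jC\}\,e^{\mathcal A\tau_j}, \tag{a.11}$$
and $\|\Psi_j\|\le\tilde G_j$.

Fix $k$. We bound the products starting at $k$ using only later gaps. By Lemma 1,
$$\|\Phi_{k+i}\cdots\Phi_{k+1}\|\le c\|P_{k+i}\|^{1/2}\pi_i,\qquad\pi_i=\prod_{N\le l<i}\rho(Z_{k+l}).$$
The variables $Z_{k+N},Z_{k+2N},\dots$ are i.i.d. and finite. So $\pi_i\to0$ almost surely and in $\mathbf N_p$.

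Define $F_0=1$. For $i$ a multiple of $N$, set
$$F_{i+N}=cZ_*^{1/2}\pi_i+\Big(\mathbf 1\{Z_{k+i+N}>Z_*\}\prod_{l=1}^N\tilde G_{k+i+l}\Big)F_i .$$
At other indices, set $F_i=\tilde G_{k+i}F_{i-1}$. Then $F_i$ depends only on $\tau_{k+1},\dots,\tau_{k+i}$ and dominates $\|\Phi_{k+i}\cdots\Phi_{k+1}\|$. Choose $Z_*$ so that the factor in parentheses has $\mathbf N_p\le1/2$. It follows that $\mathbf N_p(F_i)\to0$.

The triangular form of $\Psi_j$ gives
$$\|\Psi_{k+M}\cdots\Psi_{k+1}\|\le\Theta_k:=c\Big(r^M+F_M+\sum_{i=0}^{M-1}r^{M-1-i}G_{k+i+1}F_i\Big).$$
The law of $\Theta_k$ does not depend on $k$, and $\mathbf N_p(\Theta_k)\to0$ as $M\to\infty$. Fix $M$ with $\mathbf N_p(\Theta_k)\le1/4$. Iterating (a.11) with $\delta\le1$ yields
$$\|z^1_{k+M}\|\le\Big(\Theta_k+c\delta\prod_{l=k+1}^{k+M}\tilde G_l\Big)\|z_k^1\|+c\sum_{i=k}^{k+M-1}m_i\prod_{l=i+1}^{k+M}\tilde G_l .$$
The first coefficient is independent of $\mathcal F_k$ and has $\mathbf N_p\le1/2$ for small $\delta$. The last sum is bounded in $\mathbf N_p$, uniformly in $k$.

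Solve this recursion with equality at multiples of $M$, and use (a.11) between them. This gives $\mathcal F_j$-measurable majorants of $\|z_j^1\|$ that are bounded in $\mathbf N_p$. Equations (a.9) and (a.8) complete the proof. ◇

**Proof of Theorem 3.** For the negative assertions take $\tilde A=A$ and $\tilde B=B$. The pair $(e^{A\tau},C)$ is observable for all $\tau>0$ outside a discrete set [14]. For such a constant gap, the gains converge to a limit $K(\tau)$, and $(I-K(\tau)C)e^{A\tau}$ has spectral radius below one [19]. Put $D(\tau)=X(\tau)K(\tau)$. We first prove that
$$\sup_kq^k\|D(kh)\|^2=\infty\quad\Longrightarrow\quad\text{almost every }\tilde C\text{ destabilizes the loop}. \tag{a.12}$$
The supremum is over those $k$ for which $D(kh)$ is defined.

If the conclusion fails, then $\mathbf E\int_0^T\|x\|^2dt\le c(1+T)$ for all $T$, uniformly on a bounded set $\mathcal E$ of positive measure. Fix $k$ with $D(kh)\ne0$. The first $j+1$ gaps equal $kh$ with probability $((1-q)q^{k-1})^{j+1}$. Along this pattern, $\|X(kh)K_i\|\ge\|D(kh)\|/2$ for all large $i$. Also, $\int_0^{kh}\|X(s)K_j\|^2ds$ has a positive limit.

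Apply Lemma 3 and integrate over the last gap. For large $j$, the average over $\mathcal E$ of $\mathbf E\int_0^{(j+1)kh}\|x\|^2dt$ is at least a positive constant, depending on $k$, times
$$\Big(\frac{(1-q)q^{k-1}\|D(kh)\|^2}{4c_{\mathcal E}}\Big)^j .$$
For a suitable $k$ this grows exponentially, a contradiction. This proves (a.12).

*Part 1.* Let $m$ be large enough that $X(m\tau_*)$ is injective on $\ker\Pi_s$. Then $\|K(\tau)\|\to\infty$ as $\tau\to m\tau_*$. Otherwise a limiting gain $K$ would give $(I-KC)e^{Am\tau_*}$ spectral radius at most one, although this matrix has the eigenvalue $\chi^m$.

By Lemma 1, $\Pi_sK(\tau)$ is bounded. Hence $\|D(\tau)\|\to\infty$ as well. For each integer $M$, the inequality $\|D(kh)\|>M^k$ therefore holds for $h$ in a punctured neighborhood of $m\tau_*/k$. The union of these neighborhoods, over all $k$ and all large $m$, is open and dense. On the intersection of these unions over $M$, (a.12) applies for every $q$.

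*Part 2.* Condition (A2) holds with $N=2$. If $q<e^{-2\sigma h-2\ell}$, then
$$\sum_k\frac{q^ke^{2\alpha'kh}}{\sin^2k\omega h}<\infty$$
for some $\alpha'>\sigma$. Lemma 4 and Theorem 2 give a positive margin.

For the converse, use the coordinates (a.7) and write $K(\tau)=\mathrm{col}\{k_1,k_2\}$, where $0\le k_1\le1$. The trace of $(I-K(\tau)C)e^{A\tau}$ is
$$e^{\sigma\tau}\big[(2-k_1)\cos\omega\tau-k_2\sin\omega\tau\big],$$
and its modulus is below $2$. Hence $|k_2\sin\omega\tau|\ge|\cos\omega\tau|-2e^{-\sigma\tau}$. For large $\tau$ with $|\sin\omega\tau|\le1/2$, this gives
$$\|D(\tau)\|\ge\frac{e^{\sigma\tau}}{4|\sin\omega\tau|}.$$
If $\ell>0$, choose integers $k$ that realize the limit superior. If $\ell=0$, choose any unbounded sequence with $|\sin k\omega h|\le1/2$. In either case, (a.12) applies when $q>e^{-2\sigma h-2\ell}$. ◇

**Proof of Theorem 4.** Take $\delta=\sqrt\lambda$ small enough for (a.9), with $\lambda\le1$ and $\lambda\|P_0\|\le1$. Put
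$$\xi_j=\|x_j^1\|_H,\qquad\zeta_j=\lambda^{-1/2}\|e_j^1\|_{P_j^{-1}},\qquad b_j=(\lambda\|P_j\|)^{1/2}.$$
The penalty ensures $b_j\le1$. Moreover, $\|e_j^1\|\le b_j\zeta_j$. By Lemma 1, for all vectors $x,y$ and all $j\ge1$,
$$\|P_j(P_j^-)^{-1}x\|_{P_j^{-1}}\le c\|x\|,\qquad\|\lambda P_jx\|_{P_j^{-1}}\le\sqrt\lambda\,\|x\|,\qquad\|K_jy\|_{P_j^{-1}}\le\|y\|_{R^{-1}} .$$
Combining these with (a.9), (a.10) and part 2 of Lemma 1 gives, componentwise,
$$\begin{bmatrix}\xi_{j+1}\\ \zeta_{j+1}\end{bmatrix}\le\begin{bmatrix}r+\sqrt\lambda\,G_{j+1}&b_jG_{j+1}\\G_{j+1}&\rho(\|P_j\|)+b_jG_{j+1}\end{bmatrix}\begin{bmatrix}\xi_j\\ \zeta_j\end{bmatrix}+G_{j+1}m_j\begin{bmatrix}\sqrt\lambda\\1\end{bmatrix}. \tag{a.13}$$

*Contraction over a block.* Divide the indices into blocks of length $M>N$. At the first $N$ indices of each block, replace $b_j$ and $\rho(\|P_j\|)$ by $1$. At the others, replace them by $\min\{1,\sqrt{\lambda Z_j}\}$ and $\rho(Z_j)$. Call the enlarged matrix $\Gamma_j$. Then $\|\Gamma_j\|\le cG_{j+1}$, and the product over a block depends only on that block's gaps. These products are i.i.d.

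As $\lambda\to0$ with $M$ fixed, dominated convergence shows that $\Gamma_{M-1}\cdots\Gamma_0$ converges in $\mathbf N_{\bar p}$ to $T_M\Gamma'$. Here $\Gamma'$ depends only on $\tau_1,\dots,\tau_N$ and has finite $\mathbf N_{\bar p}$, while
$$T_M=\begin{bmatrix}r^{M-N}&0\\[2pt]\displaystyle\sum_{i=N}^{M-1}r^{i-N}G_{i+1}\prod_{j=i+1}^{M-1}\rho(Z_j)&\displaystyle\prod_{j=N}^{M-1}\rho(Z_j)\end{bmatrix}.$$
The norm of $T_M$ is at most $2+\sum_{i\ge N}r^{i-N}G_{i+1}$. This bound has finite $\mathbf N_{\bar p}$ and is independent of $\Gamma'$. Every tail product of the $\rho(Z_j)$ vanishes almost surely, so $T_M\to0$ almost surely. Consequently $\mathbf N_{\bar p}(T_M\Gamma')\to0$.

Choose first $M$ and then $\lambda_0$ so that $\mathbf N_{\bar p}(\Gamma_{M-1}\cdots\Gamma_0)\le1/2$ for $\lambda\le\lambda_0$. Solve (a.13) with equality and with the matrices $\Gamma_j$. By independence and Lemma A2, this gives $\mathcal F_j$-measurable majorants $\bar\xi_j,\bar\zeta_j$ satisfying
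$$\sup_j\mathbf N_{\bar p}(\bar\xi_j+\bar\zeta_j)\le c,$$
uniformly in $\lambda\le\lambda_0$.

*Size of the perturbation.* Put $\theta=1/2-1/\bar p$. By Hölder's inequality, $b_j\le1$ and Lemma A2,
$$\mathbf N_2(b_j\bar\zeta_j)\le c\big(\mathbf Eb_j^{1/\theta}\big)^\theta\le c\big(\mathbf Eb_j^2\big)^\theta\le c\lambda^\theta .$$
The first row of (a.13) gives
$$\xi_{j+1}\le r\xi_j+G_{j+1}\big(\sqrt\lambda\,\bar\xi_j+b_j\bar\zeta_j+\sqrt\lambda\,m_j\big).$$
Hence $\|z_j^1\|$ has an $\mathcal F_j$-measurable majorant with $\mathbf N_2\le c\lambda^\theta$. By (a.9) and (a.8),
$$\langle\|z^1\|^2\rangle\le c\lambda^{2\theta}. \tag{a.14}$$
Parts 1 and 2 follow from (a.14), the bound $\langle\|z^0\|^2\rangle\le c$, and the covariance bound in Lemma A2.

*The cost.* Let $S$ be the stabilizing solution of the control Riccati equation, so that $L=-W_u^{-1}B^TS$. The process $x^0$ is the nominal plant driven by the nonanticipating input $u^0=L(x^0-e^0)$. Since
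$$\|z^0(T)\|^{\bar p}\le\sum_{j\le T/\tau_{\min}}(G_{j+1}m_j)^{\bar p},$$
we have $\mathbf E\|x^0(T)\|^2=O(T^{2/\bar p})=o(T)$. Itô's formula for $\|x^0\|_S^2$ and completion of the square now give
$$\langle\|x^0\|_{W_x}^2+\|u^0\|_{W_u}^2\rangle=\operatorname{tr}(SQ)+\langle\|Le^0\|_{W_u}^2\rangle .$$
For $\lambda=0$, the right side equals $J^K$. For $\lambda>0$ it is at most $J^K$, because the conditional covariance of $e^0$ is at most $P\le P^K$. Part 3 follows from (a.14) and the Cauchy–Schwarz inequality. ◇
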